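# SHARP ERROR BOUNDS FOR QUANTILES OF THE PROPER BAYESIAN BOOTSTRAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** The resampling plan of Muliere and Secchi replaces a Dirichlet process of total mass $w$ by a random distribution with $m$ atoms. For a single quantile it is justified by weak convergence as $m$ grows. We consider $w\ge1$, any base distribution, and any $d$ levels at distance at least $1/(d+w)$ from 0 and 1. We show that the total variation error in the joint law of the $d$ quantiles is at most an absolute constant times $\min\{1,(w/m)\min(d,w)^{1/2}\log^{3/2}(e+d/w)\}$. A matching lower bound holds for equally spaced levels and a continuous base distribution. For the posterior arising from a continuous prior guess and $n$ distinct observations, the error for $d\le\sqrt n$ equally spaced quantiles vanishes as $n\to\infty$ if and only if $m/(w\sqrt d)\to\infty$.

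*Key words and phrases:* Bayesian bootstrap, Dirichlet process, quantiles, resample size, total variation.

## 1. Introduction

Muliere and Secchi (1996) extended the Bayesian bootstrap of Rubin (1981) so as to include prior information. Their plan, now called the proper Bayesian bootstrap, approximates a Dirichlet process $G\sim\mathcal D(wG_0)$ (Ferguson (1973)) by
$$G_m^*=\frac{\sum_{i=1}^mV_i\delta_{X_i^*}}{\sum_{i=1}^mV_i},$$
where the $X_i^*\sim G_0$ and the $V_i\sim\mathrm{Gamma}(w/m,1)$ are all independent. After $n$ observations and with prior $\mathcal D(kF_0)$, one takes $w=n+k$ and $wG_0=kF_0+nF_n$. Their Theorem 3.1 states that, for fixed $w$ and $q$, the quantile $\phi_q(G_m^*)$ converges weakly to $\phi_q(G)$, where $\phi_q(F)=\inf\{t:F(t)\ge q\}$. It leaves open how large $m$ must be.

The limit of the ranked weights goes back to Kingman (1975). Ishwaran and Zarepour (2002) proved convergence in distribution for integrable linear functionals, and Muliere and Secchi (2003) proved weak convergence of the process. Quantitative bounds are known for the marginal law of finitely many observations (Nguyen *et al.* (2020)) and for a Wasserstein distance between the laws of the processes (Catalano and Lavenant (2024)). Neither kind of bound controls the law of a quantile in total variation. Hjort and Petrone (2007) describe the exact and the large-sample laws of the quantiles of $G$ itself. For one fixed level and fixed $w$, the order $1/m$ can be read off from the classical theory of Bernstein polynomials. We know of no earlier result giving the dependence on $w$ or on the number of quantiles.

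We determine this dependence. Throughout, $w\ge1$, as is the case for every posterior. For $Q=\{q_1<\dots<q_d\}\subset(0,1)$, let $\phi_Q$ be the vector of quantiles, and let $P$ and $P_m$ be the laws of $\phi_Q(G)$ and $\phi_Q(G_m^*)$. Put
$$a=\frac wm,\qquad \Lambda=(d\wedge w)^{1/2}\log^{3/2}\Big(e+\frac dw\Big).$$
For the *regular grid* $q_i=i/(d+1)$ and continuous $G_0$, we prove that
$$C^{-1}\min(1,a\Lambda)\le\|P_m-P\|\le C\min(1,a\Lambda)\tag{1.1}$$
for all $w$, $d$ and $m$, with an absolute constant $C$. The upper bound holds, even in Hellinger distance, for every $G_0$ and all levels at distance at least $1/(d+w)$ from 0 and 1. The lower bound for the regular grid also holds when $G_0$ has atoms of mass at most $1/w$, provided that $w$ is large and $d\le\sqrt w$.

Section 2 proves the upper bound and Section 3 the lower bounds. Section 4 applies them to the choice of $m$.

We end with some notation. We write $A\lesssim B$ or $A=O(B)$ when $|A|\le CB$ for an absolute constant $C$, and $A\asymp B$ when also $B\lesssim A$. The uniform distribution on $[0,1]$ is $U$. We set $\|P-P'\|=\sup_A|P(A)-P'(A)|$ and $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Both distances decrease under Markov kernels, and $H^2/2\le\|P-P'\|\le H$. Moreover $H^2$ is subadditive over products and is at most the Kullback–Leibler divergence. We shall also use
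$$\Big|\int h\,d(P-P')\Big|\le H\Big(2\int h^2d(P+P')\Big)^{1/2}\tag{1.2}$$
and, for $0\le h\le1$,
$$\int h\,dP'\le2\int h\,dP+2H^2.\tag{1.3}$$

## 2. An upper bound for the resampling error

The quantiles for base $G_0$ are obtained by applying $G_0^{-1}$ to those for base $U$, both for $G$ and for $G_m^*$. The distances between $P$ and $P_m$ are therefore largest for $G_0=U$, and they are the same for all continuous $G_0$. In this section and the next, the lemmas concern $G_0=U$.

### 2.1 Bounded total mass

Write $D\sim\mathcal D(\theta U)$ in the stick-breaking form of Sethuraman (1994):
$$D=\sum_{i\ge1}W_iR_{i-1}\delta_{\xi_i},\qquad R_j=\prod_{i\le j}(1-W_i),$$
with independent $W_i\sim\mathrm{Beta}(1,\theta)$ and $\xi_i\sim U$. Muliere and Tardella (1998) stop this series when $R_j$ is small. We stop it once the quantiles are determined.

Let $D^{(j)}$ be the distribution function of the sum of the first $j$ terms, so that $D^{(j)}\le D\le D^{(j)}+R_j$. For a finite nonempty set $A\subset(0,1)$, let $\nu$ be the first $j$ such that none of the intervals $(D^{(j)}(t),D^{(j)}(t)+R_j]$, $0\le t\le1$, meets $A$. For $q\in A$ we then have $D(t)\ge q$ if and only if $D^{(\nu)}(t)\ge q$. Thus $\phi_A(D)$ is a function of $(W_i,\xi_i)_{i\le\nu}$, and its coordinates belong to $\{\xi_1,\dots,\xi_\nu\}$. Put
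$$\beta=\sum_{q\in A}\frac1{q(1-q)},\qquad b=\log\beta>1.$$

LEMMA 2.1. *The stopping time $\nu$ is almost surely finite. If $1/2\le\theta\le3$, then*
$$\Pr[\nu>\theta(b+2s)+1]\lesssim\exp\Big\{-\frac{s^2}{C(b+s)}\Big\},\qquad s\ge\sqrt b.\tag{2.1}$$
*In that case $E(\nu-\theta b)_+^3\lesssim b^{3/2}$ and $E\nu^3\lesssim b^3$.*

PROOF. Let $0<x\le1/(2\beta)$. If $\nu>j$ and $R_j\le x$, then $|D(t)-q|\le x$ for some $q\in A$ and some $t\in\{0,\xi_1,\dots,\xi_j\}$. Since $q'=\min(q,1-q)\ge2x$, the case $t=0$ is impossible.

For $t=\xi_i$, condition on every variable except $W_1$. Then one of $D(t)$ and $1-D(t)$ is a constant multiple of $1-W_1$. The density of $-\log(1-W_1)$ is at most $\theta$, so
$$\Pr[|D(\xi_i)-q|\le x]\le\theta\log\frac{q'+x}{q'-x}\le\frac{4\theta x}{q'}.$$
Consequently
$$\Pr[\nu>j]\le\Pr[R_j>x]+4\theta j\beta x.$$
Taking $x=j^{-2}$ proves finiteness.

For (2.1), take $x=e^{-b-s}$ and $j=\lceil\theta(b+2s)\rceil$. Since $-\theta\log R_j\sim\mathrm{Gamma}(j,1)$, the first term is at most $\exp\{-\theta^2s^2/(2j)\}$. The second is $O(s^2e^{-s})=O(e^{-s/2})$. The moment bounds follow by integration, because $s^2/(b+s)\ge s/(2\sqrt b)$ for $s\ge\sqrt b$. □

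LEMMA 2.2. *Let $a\le1/4$ and $\theta=aN\in[1/2,3]$, with $N$ an integer. Let $D^*$ be the proper Bayesian bootstrap of $\mathcal D(\theta U)$ with $N$ atoms. The squared Hellinger distance between the laws of $\phi_A(D)$ and $\phi_A(D^*)$ is $O(a^2b^3)$.*

PROOF. In size-biased order, $D^*$ has the same form as $D$, with independent $W_i\sim\mathrm{Beta}(1+a,\theta-ia)$ for $i<N$ and $W_N=1$ (Pitman (2006), Chapter 3). Put $h=\lfloor N/2\rfloor\ge1/(6a)$.

For $i\le h$ the Beta parameters lie in a fixed compact subset of $(0,\infty)^2$. The divergence of $\mathrm{Beta}(1,\theta)$ from $\mathrm{Beta}(1+a,\theta-ia)$ is therefore $O(i^2a^2)$. By the chain rule, the two laws of $(W_i,\xi_i)_{i\le\nu\wedge h}$ satisfy
$$H^2\lesssim a^2\sum_i i^2\Pr[\nu\ge i]\lesssim a^2b^3.$$
The event $\{\nu>h\}$ has probability $O(a^2b^3)$ under $D$ by Markov's inequality, and hence under $D^*$ by (1.3). Outside this event the quantiles are the same function of the stopped sequence in both models. The triangle inequality for $H$ completes the proof. □

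### 2.2 Arbitrary total mass

Let $K=\lfloor w\rfloor$, $\ell_1=\dots=\ell_{K-1}=1$ and $\ell_K=w-K+1\in[1,2)$. Divide $[0,1]$ into consecutive *cells* of lengths $\ell_c/w$.

For a vector $\theta=(\theta_c)$, define a model $\mathbf P_\theta$ as follows. Take independent $y_c\sim\mathrm{Gamma}(\theta_c,1)$ and $D_c\sim\mathcal D(\theta_cU)$, with $y_c=0$ if $\theta_c=0$. Give cell $c$ the mass $Y_c=y_c/\sum_jy_j$, and spread that mass over the cell according to a rescaled copy of $D_c$.

The model $\mathbf P_\ell$ generates $G$. Expectations refer to it unless otherwise indicated. To generate $G_m^*$, draw multinomial counts $N=(N_c)$ with $m$ trials and probabilities $\ell_c/w$, take $\theta=aN$, and replace each $D_c$ by its bootstrap with $N_c$ atoms. We compare both models with the mixture $\mathbf M$ of the $\mathbf P_{aN}$, in which this last replacement is not made.

Put $S_c=Y_1+\dots+Y_c$. Almost surely no $S_c$ belongs to $Q$. Call cell $c$ *hit* if $(S_{c-1},S_c)$ meets $Q$. A hit cell has the relative levels
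$$A_c=\{(q-S_{c-1})/Y_c:q\in Q\}\cap(0,1),$$
which define $\beta_c$, $b_c$ and $\nu_c$ as in Subsection 2.1.

Group the cells into *blocks*: each hit cell is a block, and so is each maximal run of cells that are not hit. There are at most $3(d\wedge w)$ blocks. For a block $I$, let $\ell_I$, $\theta_I$, $y_I$ and $N_I$ be the sums over its cells. If $I$ is a hit cell, let $\nu_I$ be its stopping time and $R_I$ the remainder at that time. Otherwise put $\nu_I=0$ and $R_I=1$.

The *record* consists of the partition into blocks, the totals $y_I$, and the stopped sequences in the hit cells. It determines $\phi_Q$.

For a fixed partition of the cells into runs, the totals over these runs determine whether it is the partition into blocks. If it is, they also determine the sets $A_c$. The likelihood ratio of the record under $\mathbf P_\theta$, relative to $\mathbf P_\ell$, is therefore a product of ratios of Gamma and Beta densities. When all $\theta_I>0$, it equals
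$$\exp\sum_I\{u_Ix_I-\rho_I(x_I)\},\qquad x_I=\theta_I-\ell_I,\tag{2.2}$$
where, with $\psi=\Gamma'/\Gamma$,
$$u_I=\log(y_IR_I)-\psi(\ell_I)+\nu_I/\ell_I,$$
$$\rho_I(x)=\log\frac{\Gamma(\ell_I+x)}{\Gamma(\ell_I)}-x\psi(\ell_I)+\nu_I\Big\{\frac x{\ell_I}-\log\Big(1+\frac x{\ell_I}\Big)\Big\}.$$
The function $\rho_I$ is nonnegative, and $\rho_I(0)=\rho_I'(0)=0$. Put $v_I=\rho_I''(0)$ and $s_I=1+\nu_I$. The standard bounds for the derivatives of $\psi$ give
$$|\rho_I^{(j)}(x)|\lesssim s_I\ell_I^{1-j},\qquad |x|\le\ell_I/2,\quad j=2,3,4.\tag{2.3}$$
The error terms below will be bounded by
$$\mathcal R=\sum_I\big(s_I^3+s_I\ell_Iu_I^2+\ell_I|u_I|^3\big).$$

LEMMA 2.3. *We have*
$$E\sum_I\ell_I(u_I^2-v_I)=0,\qquad E\Big[\Big(\sum_I\ell_Iu_I\Big)^2-\sum_I\ell_I^2v_I\Big]=0,\tag{2.4}$$
*and $E\mathcal R\lesssim E\sum_Is_I^3$. The same holds if the stopped sequences are omitted from the record, that is, with $\nu_I=0$ and $R_I=1$ for all $I$.*

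PROOF. Add $t$ to the $c$th coordinate of $\ell$, where $|t|\le1/2$. The ratio (2.2) has expectation one. Multiplying by $\ell_c$ and summing over $c$, we get
$$E\sum_I\ell_I\big(e^{tu_I-\rho_I(t)}-1\big)=0.\tag{2.5}$$
Differentiation at zero gives $E\sum_I\ell_Iu_I=0$ and the first identity in (2.4). The second identity follows in the same way from $\theta=(1+t)\ell$.

To justify the differentiations, fix $w$ and $Q$. Each $S_c$ is 0 or 1 or has a bounded density, so $E[\beta_c^{1/2};c\text{ hit}]<\infty$. By (2.1), the $\nu_I$ have exponential tails. Hence so do the $\log R_I$ and the $u_I$, and dominated convergence applies near $t=0$.

Now put $z_I^\pm=\pm u_I/2-\rho_I(\pm1/2)$. By (2.5) and (2.3),
$$E\sum_I\ell_I\big(e^{z_I^\pm}-1-z_I^\pm\big)=E\sum_I\ell_I\rho_I(\pm1/2)\lesssim E\sum_Is_I.$$
We have $z_+^3\le6(e^z-1-z)$ and $|u_I|\le2\max_\pm(z_I^\pm)_++Cs_I/\ell_I$. It follows that $E\sum\ell_I|u_I|^3\lesssim E\sum s_I^3$. By (2.4), also $E\sum\ell_Iu_I^2\lesssim E\sum s_I$. Finally, if $s_I>1$ then $\ell_I<2$, and so $s_I\ell_Iu_I^2\lesssim s_I^3+\ell_I|u_I|^3$. □

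To allow for extreme levels, define
$$\eta=\min(q_1,1-q_d),\qquad\Lambda_Q^2=\Lambda^2+\log_+^3\frac1{w\eta}.$$

LEMMA 2.4. *We have $E\sum_{c\text{ hit}}b_c^3\lesssim\Lambda_Q^2$ and $E\mathcal R\lesssim\Lambda_Q^2$.*

PROOF. Let $r_c=|A_c|$ and $\Delta_c=\operatorname{dist}(S_c,Q)$. Since $\beta_c\le r_cY_c(\Delta_{c-1}^{-1}+\Delta_c^{-1})$,
$$b_c\le\log(2r_c)+\log_+(wY_c)+\log_+\frac1{w\Delta_{c-1}}+\log_+\frac1{w\Delta_c}.$$
We sum the cube of each term over the hit cells, of which there are at most $d\wedge w$.

For the first term put $B=e+d/w$. Then $\log^3(2r_c)\lesssim\log^3B+r_c/B$, and $\sum r_c/B=d/B\le d\wedge w$. The sum is $O(\Lambda^2)$.

For the second term, Lemma 2.3 without the stopped sequences gives $E\sum_{c\text{ hit}}|\log y_c|^3\lesssim d\wedge w$. Also $E|\log(w/\sum_jy_j)|^3\lesssim1$, because $\sum_jy_j\sim\mathrm{Gamma}(w,1)$. This term contributes $O(d\wedge w)$.

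For the last two terms, note that $\Delta_0,\Delta_K\ge\eta$. If $K\ge2$, the densities of the variables $S_c\sim\mathrm{Beta}(c,w-c)$, $1\le c<K$, add up to
$$(w-1)\sum_{j=0}^{K-2}\binom{w-2}{j}x^j(1-x)^{w-2-j}\le w-1.$$
Indeed, the sum is a Taylor polynomial of $z^{w-2}$ about $1-x$, evaluated at $z=1$, and the remainder is nonnegative because $w\ge K$. The set $\{x:\operatorname{dist}(x,Q)\le t\}$ has length at most $2dt$. Therefore
$$E\sum_{c=1}^{K-1}\log_+^3\frac1{w\Delta_c}\le w\int_0^1\log_+^3\frac{2d}{ws}\,ds\lesssim\Lambda^2.$$
This proves the first assertion. The second follows from it by Lemmas 2.1 and 2.3. □

The next lemma is the main step. The logarithm of the likelihood ratio of $\mathbf M$ has a term of order $a$, and (2.4) shows that this term has mean exactly zero.

Let $\mathcal G$ be the event that $|aN_I-\ell_I|\le\ell_I/2$ for every block, and put $p_I=\ell_I/w$. Under $\mathbf M$ restricted to $\mathcal G$, the record has density
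$$L=E_N\Big[\exp\sum_I\{u_Ix_I-\rho_I(x_I)\};\ \mathcal G\Big],\qquad x_I=aN_I-\ell_I,$$
relative to its law under $\mathbf P_\ell$. Here the record is held fixed, and $(N_I)$ is multinomial with $m$ trials and probabilities $(p_I)$.

LEMMA 2.5. *There is an absolute $c_0\in(0,1/16]$ such that $a^2(d\wedge w)\le c_0$ implies $-E\log L\lesssim a^2\Lambda_Q^2$.*

PROOF. Let $\tilde u_I=u_I$ if $a|u_I|\le1/10$, and $\tilde u_I=0$ otherwise. Define
$$\bar u=\sum p_I\tilde u_I,\qquad h_I=a(\tilde u_I-\bar u),\qquad z=\sum p_Ie^{h_I},\qquad p_I'=p_Ie^{h_I}/z.$$
Let $E'$ and $\Pr'$ refer to the multinomial law with probabilities $(p_I')$. Since $\sum x_I=0$, we have $\sum\tilde u_Ix_I=\sum h_IN_I$. On $\mathcal G$ we have $|(u_I-\tilde u_I)x_I|\le50a^2\ell_I|u_I|^3$. Hence
$$\log L\ge m\log z+\log E'\big[e^{-\sum\rho_I(x_I)};\mathcal G\big]-Ca^2\mathcal R.\tag{2.6}$$

*The first term.* Since $\sum p_Ih_I=0$ and $|h_I|\le1/5$,
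$$m\log z\ge\frac m2\sum p_Ih_I^2-Cm\sum p_I|h_I|^3\ge\frac a2\sum\ell_I(\tilde u_I-\bar u)^2-Ca^2\mathcal R.$$
If $u_I\ne\tilde u_I$, then $|\bar u|\le|u_I|$, and so $(u_I-\bar u)^2\le40a|u_I|^3$. We may therefore replace $\tilde u_I$ by $u_I$ in the last sum at a cost of $O(a^2\mathcal R)$. Minimizing over the centre $\bar u$ gives
$$m\log z\ge\frac a2\Big\{\sum\ell_Iu_I^2-\frac1w\Big(\sum\ell_Iu_I\Big)^2\Big\}-Ca^2\mathcal R.\tag{2.7}$$

*The second term.* Put $\delta_I=p_I'/p_I-1$ and $\hat u=\sum p_I|u_I|$. The ratio $p_I'/p_I=e^{a\tilde u_I}/\sum_Jp_Je^{a\tilde u_J}$ lies in $[e^{-1/5},e^{1/5}]$. Thus
$$|\delta_I|\le1/4,\qquad|\delta_I|\lesssim a(|u_I|+\hat u),\qquad E'x_I=\ell_I\delta_I.$$
By the binomial Chernoff bound, $\Pr'[|x_I|>\ell_I/2]\le2e^{-\ell_I/(Ca)}\lesssim a^4$. If $c_0$ is small, it follows that $\Pr'[\mathcal G^c]\le a^2$.

The first four binomial moments give
$$E'x_I^2=a\ell_I(1-p_I)+O(a\ell_I|\delta_I|+\ell_I^2\delta_I^2),$$
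$$E'x_I^3=O(a^2\ell_I+a\ell_I^2|\delta_I|+\ell_I^3|\delta_I|^3),\qquad E'x_I^4=O(a^2\ell_I^2+\ell_I^4\delta_I^4).$$
By (2.3), if $C$ is large enough, the polynomial
$$v_Ix^2/2+\rho_I'''(0)x^3/6+Cs_Ix^4/\ell_I^3$$
dominates $\rho_I(x)$ for $|x|\le\ell_I/2$ and is nonnegative elsewhere. Therefore
$$E'[\rho_I(x_I);\mathcal G]\le\frac a2v_I\ell_I(1-p_I)+Cs_I(a^2+\ell_I\delta_I^2).$$

The error terms add up to $O(a^2\mathcal R)$. To check the part involving $\hat u$, recall that $s_I>1$ only if $\ell_I<2$. So, by Jensen's inequality,
$$\sum s_I\ell_I\hat u^2\lesssim w\hat u^2+w\hat u^3+\sum s_I^3\lesssim\mathcal R.$$
Apply Jensen's inequality once more, conditionally on $\mathcal G$. Since $\Pr'[\mathcal G]\ge1-a^2$ and $1+\sum v_I\ell_I\lesssim\mathcal R$, we obtain
$$\log E'\big[e^{-\sum\rho_I(x_I)};\mathcal G\big]\ge-\frac a2\Big\{\sum\ell_Iv_I-\frac1w\sum\ell_I^2v_I\Big\}-Ca^2\mathcal R.\tag{2.8}$$

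Insert (2.7) and (2.8) in (2.6) and take expectations. The terms of order $a$ cancel by (2.4), and Lemma 2.4 bounds the rest. □

THEOREM 2.1. *For every $w\ge1$, every $m\ge1$, every distribution $G_0$ on the real line and every set $Q$ of $d$ levels,*
$$\|P_m-P\|\le H(P_m,P)\lesssim\min(1,a\Lambda_Q).$$
*If $\eta\ge1/(d+w)$, then $\Lambda_Q$ may be replaced by $\Lambda$.*

PROOF. We may take $G_0=U$. We may also assume $a^2(d\wedge w)\le c_0$, since otherwise the bound is trivial.

Let $H_1$ be the Hellinger distance between the laws of the record under $\mathbf P_\ell$ and $\mathbf M$. Then
$$H_1^2\le2(1-E\sqrt L)\le-E\log L,\qquad\mathbf M(\mathcal G^c)=1-EL\le-E\log L.$$
By Lemma 2.5, both quantities are $O(a^2\Lambda_Q^2)$.

Let $H_2$ be the distance between $P_m$ and the law of $\phi_Q$ under $\mathbf M$. The pair $(N,y)$ has the same law under $\mathbf M$ as under the bootstrap, and it determines $\mathcal G$. Given this pair, the cells are independent in both models. On $\mathcal G$, every hit cell has $aN_c\in[1/2,3]$. Put $Z=\min(1,a^2\sum_{c\text{ hit}}b_c^3)$, which is a function of the record. By Lemma 2.2, (1.3) and Lemma 2.4,
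$$H_2^2\lesssim\mathbf M(\mathcal G^c)+E_{\mathbf M}Z\le\mathbf M(\mathcal G^c)+2EZ+2H_1^2\lesssim a^2\Lambda_Q^2.$$
The bound follows from $H(P_m,P)\le H_1+H_2$. Finally, $\eta\ge1/(d+w)$ implies $\Lambda_Q^2\le2\Lambda^2$. □

*Remark 2.1.* Some dependence on $\eta$ is unavoidable. Fix $w$ and $m$, take $G_0=U$, and let $q\to0$. Then $\phi_q(G)\to0$ almost surely, whereas $\phi_q(G_m^*)\ge\min_iX_i^*$. The total variation distance therefore tends to one.

## 3. Lower bounds for the resampling error

Let $G_0=U$, and let $F_m^*$ be the empirical distribution function of $m$ uniform variables independent of $G$. Then $G\circ F_m^*$ has the law of $G_m^*$. If $T_i=\phi_{q_i}(G)$, the bootstrap quantiles may thus be taken to be the order statistics
$$T_i'=X^*_{(\lceil mT_i\rceil)}.\tag{3.1}$$
So $P_m=P\mathcal K$ for a Markov kernel $\mathcal K$, and
$$\|P\mathcal K^j-P\|\le j\|P_m-P\|.\tag{3.2}$$
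Iterating $\mathcal K$ amounts to Wright–Fisher resampling, whose genealogy is classical (Kingman (1982)). We use iteration to magnify a small error until it is easy to detect.

### 3.1 One quantile

LEMMA 3.1. *If $Q=\{q\}$ and $1/3\le q\le2/3$, then*
$$\Delta:=\sup_s|P_m[0,s]-P[0,s]|\gtrsim\min(1,a).$$

PROOF. Let $f(t)=P[0,t]=\Pr[G(t)\ge q]$. By (3.1), $P_m[0,t]=Ef(F_m^*(t))$. Define a Markov chain by $Z_0=t$ and $mZ_{i+1}\mid Z_i\sim\mathrm{Binomial}(m,Z_i)$. Then
$$|Ef(Z_j)-f(t)|\le j\Delta,\qquad EZ_j=t,\qquad EZ_j(1-Z_j)=(1-1/m)^jt(1-t).$$

*Large $w$.* For $t\in[1/4,3/4]$ and $j\le m$, the variance of $Z_j$ is of order $j/m$. Hoeffding's lemma, applied at each step, gives $Ee^{\lambda(Z_j-t)}\le e^{\lambda^2j/(8m)}$. Hence $E(Z_j-t)^4\lesssim(j/m)^2$, and so
$$E(Z_j-t)_+=\tfrac12E|Z_j-t|\gtrsim\sqrt{j/m}.$$
By the Paley–Zygmund inequality there is an absolute $c_1\in(0,1)$ such that $\Pr[Z_j-t\ge c_1\sqrt{j/m}]\ge c_1$.

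Put $x=(c_1w)^{-1/2}$. Since $\operatorname{Var}G(t)\le1/(4w)$, we have $f(q-x)\le c_1/4$ and $f(q+x)\ge3/4$. Take $t=q-x$ and $j=\lceil4m/(c_1^3w)\rceil$. These values are admissible when $w$ exceeds an absolute constant $w_1$. They give $j\Delta\ge c_1/2$, as required.

*Bounded $w$.* For $t<1$,
$$f(t)=\frac{\Gamma(w)}{\Gamma(wt)\Gamma(w-wt)}\int_q^1x^{wt-1}(1-x)^{w-wt-1}dx.$$
For $t>0$, the same expression with the integral over $(0,q)$ equals $1-f(t)$. Hence $f$ is smooth jointly in $(t,w,q)$, including at $t=0$ and $t=1$.

The function $f$ is not the identity. Indeed, for $q\ge1/2$,
$$f'(0)=w\int_q^1x^{-1}(1-x)^{w-1}dx<(1-q)^w/q\le1,$$
and the case $q<1/2$ is symmetric. By compactness, uniformly for $1\le w\le w_1$ and $1/3\le q\le2/3$,
$$\sup_t|f(t)-t|\gtrsim1,\qquad|f(t)-t|\lesssim t(1-t).$$
The second bound gives $|Ef(Z_j)-t|\lesssim e^{-j/m}$. Taking for $j$ a large constant multiple of $m$, we conclude that $\Delta\gtrsim1/m\gtrsim a$. □

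### 3.2 Separated quantiles

Let $\Pr^\circ$ be the model obtained from $\mathbf P_\ell$ by making $(Y_c)$ uniform on the simplex and leaving the $D_c$ unchanged. With $\gamma=w-K$, the density of $\mathbf P_\ell$ relative to $\Pr^\circ$ is $Y_K^\gamma/E^\circ Y_K^\gamma$. By log-convexity of moments, its second moment increases with $\gamma$. At $\gamma=1$ that moment is $2K/(K+1)$. Thus, for any variable $Z$,
$$E|Z|\le(2E^\circ Z^2)^{1/2}.\tag{3.3}$$

Under $\Pr^\circ$ the cut points $S_1,\dots,S_{K-1}$ are an ordered uniform sample. Hjort and Petrone (2007) use this fact for the quantiles of Rubin's bootstrap. Attach the mark $D_c$ to $S_c$. The model is then a function of $K$ independent inputs: $K-1$ marked uniform points and the last mark $D_K$. *Deleting* the marked point $S_c$ means merging its two adjacent intervals and giving their union the mark $D_{c+1}$ and the weight $\ell_{c+1}$.

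We use the inequality of Efron and Stein (1981) in the form
$$\operatorname{Var}^\circ Z\le\sum_iE^\circ(Z-Z_i)^2,\tag{3.4}$$
where $Z_i$ is any function of the inputs other than the $i$th (Boucheron *et al.* (2013), Theorem 3.1).

Consider $r$ levels, and set $q_0=T_0=0$ and $q_{r+1}=T_{r+1}=1$. For $0\le i\le r$ put $g_i=w(q_{i+1}-q_i)$ and $\tau_i=w(T_{i+1}-T_i)$. Define
$$\chi=\sum_{i=0}^r\frac{(\tau_i-g_i)^2}{g_i},\qquad X=\frac{\chi-E^\circ\chi}{\sqrt r}.$$
Let $\tau'$, $\chi'$ and $X'$ be the same functions of $T'$, and let $\Phi$ be the standard normal distribution function.

LEMMA 3.2. *There is an absolute $\kappa\ge1$ with the following property. If $a\le1$, $r\ge\kappa$ and all $g_i\ge\kappa$, then*
$$\|\tau_i-g_i\|_4+\|\tau_i'-g_i\|_4\lesssim\sqrt{g_i},\tag{3.5}$$
*and, for some real $z$,*
$$E\Phi(X'-z)-E\Phi(X-z)\gtrsim\min(1,a\sqrt r).$$

PROOF. *Fluctuations under $P$.* Let $M_i$ be the number of cut points in $[q_i,q_{i+1})$. Then $|\tau_i-M_i|\le2$, and $M_i\sim\mathrm{Binomial}(K-1,g_i/w)$ under $\Pr^\circ$. Hence $E^\circ(\tau_i-g_i)^8\lesssim g_i^4$. By (3.3), this gives (3.5) for $\tau_i$.

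We may write
$$\tau_i=\sum_c\ell_c\,U\{t:q_i\le S_{c-1}+Y_cD_c(t)<q_{i+1}\}.$$
To remove an input from this formula, delete the marked point or, in the case of $D_K$, omit the last summand. Either operation changes $\tau$ by at most 5 in $\ell^1$ norm. Coordinate $i$ is affected by at most $M_i+3$ of the operations. By (3.4),
$$\operatorname{Var}^\circ\chi\lesssim\sum_iE^\circ\frac{(M_i+3)(|\tau_i-g_i|+1)^2}{g_i^2}\lesssim r.$$
So $E|X|\lesssim1$ by (3.3).

*The effect of resampling.* Given $\tau$, (3.1) shows that $\tau'/w$ is Dirichlet with integer parameters $\alpha_i\ge0$, where $\sum\alpha_i=m+1$ and $|\alpha_i-\tau_i/a|\le1$. The conditional mean $\bar\tau_i$ of $\tau_i'$ therefore satisfies $|\bar\tau_i-\tau_i|\le2a$. The conditional variance is $\bar\tau_i(w-\bar\tau_i)/(m+2)$. The conditional fourth central moment is $O(a^4\alpha_i^2)=O((\tau_i+1)^2)$. This proves the rest of (3.5).

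The map $x\mapsto x(w-x)/(m+2)$ is $a$-Lipschitz on $[0,w]$, and $\sum_i(w-g_i)=rw$. Hence
$$\Big|E[\chi'-\chi\mid\tau]-\frac{rw}{m+2}\Big|\lesssim a\sum_i\frac{|\tau_i-g_i|+1}{g_i}.$$
The right side has $L^2$ norm $O(ar/\sqrt\kappa)$.

Independent Gamma variables $y_i$ of unit scale satisfy the Poincaré inequality $\operatorname{Var}h\le E\sum y_i(\partial_ih)^2$ (Bakry *et al.* (2014)). Apply it to a function of $y/\sum y_i$, with shapes $\alpha_i$, and note that $E(1/\sum y_i)=1/m$. This gives
$$E\operatorname{Var}(\chi'\mid\tau)\le4aE\sum_i\frac{\tau_i'(\tau_i'-g_i)^2}{g_i^2}\lesssim ar.$$
We conclude that $X'=X+t+\zeta$, where $t=w\sqrt r/(m+2)\asymp a\sqrt r$ and
$$E|E(\zeta\mid\tau)|\lesssim t/\sqrt\kappa,\qquad E\zeta^2\lesssim(t+t^2)/\sqrt\kappa.$$
None of the implied constants so far depends on $\kappa$.

*The test.* For $t\ge1$, Markov's inequality gives
$$E\Phi(X'-t/2)-E\Phi(X-t/2)\ge1-2\Phi(-t/4)-C/t-C\kappa^{-1/4}.$$
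This is at least $1/2$ when $t$ exceeds an absolute constant $t_1$ and $\kappa$ is large.

For $t\le t_1$ take $z=0$. Since $E|X|\lesssim1$, we have $E\Phi(X+t)-E\Phi(X)\gtrsim\min(1,t)$. By Taylor's formula,
$$|E\Phi(X')-E\Phi(X+t)|\lesssim(t+t^2)/\sqrt\kappa.$$
A sufficiently large $\kappa$ completes the proof. □

### 3.3 Fine grids

When the levels are much closer than $1/w$, many quantiles coincide. The bootstrap then produces too few distinct values.

We need a fact about the number $B$ of atoms of mass greater than $\varepsilon$ in a $\mathcal D(\theta U)$ process, for $\theta\ge1$. The first two factorial moment densities of the masses are $\theta x^{-1}(1-x)^{\theta-1}$ and, on $x+y<1$, $\theta^2(xy)^{-1}(1-x-y)^{\theta-1}$ (Watterson (1976)). Since $1-x-y\le(1-x)(1-y)$,
$$EB=\theta\int_\varepsilon^1x^{-1}(1-x)^{\theta-1}dx,\qquad\operatorname{Var}B\le EB.\tag{3.6}$$

LEMMA 3.3. *There is an absolute $\lambda_0\ge1$ such that, for the regular grid with $\lambda=\log((d+1)/w)\ge\lambda_0$,*
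$$\|P_m-P\|\gtrsim\min(1,a\sqrt w\,\lambda^{3/2}).$$

PROOF. Let $J$ be the number of distinct quantiles.

*Fluctuations under $P$.* Consider an interval of levels of length $y$, with an independent mark $D\sim\mathcal D(\theta U)$, where $1\le\theta<2$. Its relative levels form a progression in $(0,1)$ with step $\varepsilon=1/((d+1)y)$. Let $J_D$ be the number of distinct quantiles of $D$ at these levels. We claim that
$$E\{J_D-\theta\log_+(1/\varepsilon)\}^2\lesssim1+\log_+(1/\varepsilon).\tag{3.7}$$

This is trivial if $\varepsilon\ge1/10$. Otherwise, every atom of mass greater than $\varepsilon$ is one of the quantiles. So $J_D\ge B$, where $EB=\theta\log(1/\varepsilon)+O(1)$, and (3.6) controls the downward deviation.

For the upward deviation, discard the first and last levels. The remaining ones have $\beta\lesssim\varepsilon^{-1}\log(1/\varepsilon)$, and their stopping time satisfies $J_D\le\nu+2$. Lemma 2.1 now proves (3.7).

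Since $\log(1/\varepsilon)=\lambda+\log(wy)$, it follows that
$$E(J_D-\theta\lambda)^2\lesssim\lambda+\log^2(wy).$$
Now $J-w\lambda=\sum_c(J_{D_c}-\ell_c\lambda)$. Deleting a marked point replaces two summands by one, and $D_K$ enters only the last summand. Under $\Pr^\circ$, the length $y$ of an interval, or of two adjacent intervals, satisfies $E^\circ\log^2(wy)\lesssim1$. Thus (3.4) gives $\operatorname{Var}^\circ J\lesssim w\lambda$. By (3.3), there is an integer $z\ge20$, with $z\asymp\sqrt{w\lambda}$, such that
$$\Pr[|J-E^\circ J|\ge z/2]\le0.1.\tag{3.8}$$

*Loss of distinct values.* Let $B$ now count the atoms of $G$ of mass greater than $1/(d+1)$. Restricting the integral in (3.6) to $x\le1/w$ gives $EB\ge w\lambda/e$. Put $N=\lfloor w\lambda/20\rfloor$. If $\lambda_0$ is large, then $N\ge z$ and $\Pr[B\ge4N]\ge0.9$.

On the event $B\ge4N$, the locations of the $4N$ largest atoms are among the quantiles. Under iteration of (3.1), the whole vector then loses at least as many distinct values as these $4N$ points do.

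Unconditionally, these points are independent and uniform. One application of (3.1) throws them into $m$ equally likely boxes and merges the points that share a box. Given its size, the set of occupied boxes is uniform. The new distinct points therefore again form a uniform sample.

If $m\le N$, at least $z$ points are lost in the first round. Suppose that $m>N$, and throw the points one at a time. While fewer than $z$ have been lost, each of the points numbered $2N+1,\dots,3N$ in a round finds at least $N$ occupied boxes. With $j=\lceil2zm/N^2\rceil$, the probability of losing fewer than $z$ points in $j$ rounds is therefore at most
$$\Pr[\mathrm{Binomial}(jN,N/m)<z]\le2/z\le0.1.$$

In both cases, (3.8) shows that the event $\{J\le E^\circ J-z/2\}$ has probability at least $0.7$ under $P\mathcal K^j$ and at most $0.1$ under $P$. By (3.2),
$$\|P_m-P\|\ge0.6/j\gtrsim\min\{1,(w\lambda)^{3/2}/m\}.\qquad\square$$

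### 3.4 Sharpness of the upper bound

THEOREM 3.1. *Let $w\ge1$ and let $G_0$ be continuous. Suppose that either*

(i) *$Q$ is the regular grid, or*

(ii) *$Q$ meets $[1/3,2/3]$ and its levels are at least $1/w$ apart.*

*Then $\|P_m-P\|\gtrsim\min(1,a\Lambda)$ for every $m\ge1$. In particular, (1.1) holds.*

PROOF. In both cases $Q$ meets $[1/3,2/3]$. Lemma 3.1 thus gives $\|P_m-P\|\gtrsim\min(1,a)$, which settles the case $a>1$. Assume that $a\le1$.

Choose a maximal subset of $Q$ whose points are at distance at least $\kappa/w$ from each other and from 0 and 1. Let $r$ be its size. By maximality, $Q$ is covered by $r+2$ intervals of length $2\kappa/w$. Each of them contains $O(1+d/w)$ levels, so $d\wedge w\lesssim r+1$. Using Lemma 3.2 if $r\ge\kappa$, and Lemma 3.1 otherwise, we obtain
$$\|P_m-P\|\gtrsim\min(1,a\sqrt{d\wedge w}).$$
This is the assertion when $d/w$ is bounded by an absolute constant, and in particular in case (ii). Lemma 3.3 covers the remaining regular grids. □

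The base distribution of a posterior has atoms, so Theorem 3.1 does not apply to it. The Hellinger bound of Theorem 2.1 allows us to control the effect of small atoms.

THEOREM 3.2. *There is an absolute $w_0$ with the following property. Let $w\ge w_0$, let every atom of $G_0$ have mass at most $1/w$, and let $Q$ be the regular grid with $d\le\sqrt w$. Then, for every $m\ge1$,*
$$\|P_m-P\|\asymp\min(1,a\sqrt d).$$

PROOF. The upper bound is Theorem 2.1. For the lower bound, note that the quantile $G_0^{-1}(T_i)$ determines
$$\tilde T_i=G_0(G_0^{-1}(T_i))\in[T_i,T_i+1/w].$$
Select $r$ of the levels, and let $P^U$ and $P_m^U$ be the laws of their quantiles for base $U$. For a function $\Psi$ with values in $[0,1]$, put $\tilde\Psi(T)=\Psi(\tilde T)$. By (1.2) and Theorem 2.1,
$$\|P_m-P\|\ge\Big|\int\Psi\,d(P_m^U-P^U)\Big|-C\min(1,a\sqrt r)\,\|\Psi-\tilde\Psi\|_{L^2(P^U+P_m^U)}.\tag{3.9}$$

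First select one level $q\in[1/3,2/3]$, and take $\Psi=1_{[0,s]}$ with $s$ supplied by Lemma 3.1. Then $\Psi-\tilde\Psi$ vanishes outside $(s-1/w,s]$. Under $\Pr^\circ$, the variable $wT$ is within 2 of a $\mathrm{Binomial}(K-1,q)$ variable. By (3.3), an interval of length $h$ therefore has $P^U$-probability
$$O\big((wh+1)^{1/2}w^{-1/4}\big).$$
The increment of $F_m^*$ over such an interval has mean at most $h$, so Jensen's inequality gives the same bound for $P_m^U$. The norm in (3.9) is thus $O(w^{-1/8})$. For large $w_0$ we obtain $\|P_m-P\|\gtrsim\min(1,a)$. This suffices if $a>1$ or if $d$ is bounded.

Otherwise fix a large integer $\kappa'$, and select the levels $i\kappa'/(d+1)$ for $1\le i\le r=\lfloor(d+1)/\kappa'\rfloor-1$. Since $w\ge d^2$, their gaps satisfy $g_i\ge\kappa'd/2$. For $d$ large, Lemma 3.2 applies, and we take $\Psi=\Phi(X-z)$. Replacing $T$ by $\tilde T$ changes each $\tau_i$ by at most one. Hence
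$$|\Psi-\tilde\Psi|\lesssim r^{-1/2}\sum_i\frac{|\tau_i-g_i|+1}{g_i}.$$
By (3.5), the norm in (3.9) is $O((r/\min_ig_i)^{1/2})=O(1/\kappa')$. If $\kappa'$ is a large enough absolute constant, the first term of (3.9) is at least twice the second. Since $r\asymp d$, the theorem follows. □

## 4. Illustrations

We have not evaluated the absolute constants, so the following examples concern the order of the resample size.

*Example 4.1.* Take the prior $\mathcal D(kF_0)$, $n$ observations, and the regular grid with $d\le n$. Whatever the data and the prior guess, Theorem 2.1 shows that $m\ge C(n+k)\sqrt d/\varepsilon$ suffices for a total variation error of at most $\varepsilon$. The guarantee covers every function of the $d$ quantiles and every joint credible region for them.

Suppose in addition that $F_0$ is continuous, that the observations are distinct, and that $d\le\sqrt n$. Each atom of $G_0$ then has mass $1/(n+k)$. By Theorem 3.2, as $n\to\infty$,
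$$\|P_m-P\|\to0\quad\text{if and only if}\quad\frac m{(n+k)\sqrt d}\to\infty.$$
In particular, a resample size proportional to $n$ fails even for the median. The factor $n+k$ is already visible in the elementary identity
$$\operatorname{Var}G_m^*(t)=(1+w/m)\operatorname{Var}G(t).$$

*Example 4.2.* Let $G_0$ be continuous, as when simulating from a prior, and use the regular grid. For fixed $w\ge1$ and $d\ge2$, the error is of order $\min\{1,(\log d)^{3/2}/m\}$, with constants depending on $w$. As $m\to\infty$, the joint law is therefore reproduced in total variation exactly when $\log d=o(m^{2/3})$. If instead $w\to\infty$ and $d\asymp w$, the error vanishes exactly when $m/w^{3/2}\to\infty$.
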